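# A viscous ergodic problem with many players: convergence of symmetric closed-loop equilibria in dimension at most three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ergodic $N$-player differential games on the torus $\mathbb T^m$, $m\le3$, in which each player observes the current positions of all the others. The action set is compact and convex, the drift is affine and the cost strongly convex in the action, and the data are bounded and merely measurable in the position. For every continuous coupling that is monotone in the sense of Lasry and Lions, we prove that the ergodic constants of all symmetric solutions of the Nash system converge to that of the mean-field game. If moreover the coupling depends only on the distribution and is Lipschitz in total variation, then the value functions converge uniformly up to additive constants, and the joint invariant law of all $N$ players approaches a product measure in total variation. This answers a question of Cardaliaguet and Rainer in the case of symmetric solutions, compact actions and $m\le 3$. The main tool is an exchange property: in these dimensions the values of two players differ by a bounded amount, uniformly in $N$.

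## 1. Introduction

Our subject is the passage from ergodic games with $N$ players, who observe one another, to ergodic mean-field games (MFG for short). The players move on $\mathbb T^m$ according to
$$dX^i_t=b(X^i_t,\alpha^i_t)\,dt+\sqrt2\,dB^i_t,\qquad \alpha^i_t\in A,$$
where the $B^i$ are independent Brownian motions. For $\mathbf x=(x_1,\dots,x_N)$ let
$$\mu^N_{\mathbf x}=\frac1N\sum_j\delta_{x_j},\qquad \mu^{N,i}_{\mathbf x}=\frac1{N-1}\sum_{j\ne i}\delta_{x_j}.$$
Player $i$ minimizes
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big[\ell(X^i_t,\alpha^i_t)+F(X^i_t,\mu^{N,i}_{X_t})\big]dt .$$

Put $H(x,p)=\min_{\alpha\in A}\{b(x,\alpha)\cdot p+\ell(x,\alpha)\}$, and call $a(x,p)$ the minimizer. Equilibria in stationary feedback form are described by the *ergodic Nash system*: find $(c_N,u^1,\dots,u^N)$ such that
$$
\begin{gathered}
\mathcal Lu^i+\ell(x_i,\alpha^i)+F(x_i,\mu^{N,i}_{\mathbf x})=c_N\quad\text{a.e. in }(\mathbb T^m)^N,\qquad i=1,\dots,N,\\
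\alpha^j(\mathbf x)=a(x_j,\nabla_ju^j(\mathbf x)),\qquad \mathcal L=\sum_j\big(\Delta_j+b(x_j,\alpha^j)\cdot\nabla_j\big).
\end{gathered}\tag{1.1}
$$
Its expected limit is the ergodic MFG system: find $(c_\circ,u_\circ,\mu_\circ)$, with $\mu_\circ$ a probability measure, such that
$$\Delta u_\circ+H(x,\nabla u_\circ)+F(x,\mu_\circ)=c_\circ,\qquad \Delta\mu_\circ-\operatorname{div}(b_\circ\mu_\circ)=0.\tag{1.2}$$
Here $\alpha_\circ(x)=a(x,\nabla u_\circ(x))$ and $b_\circ(x)=b(x,\alpha_\circ(x))$.

Our starting point is the work of Kouhkouh [14] on ergodic MFGs in $\mathbb R^m$ with compact actions, measurable data, and couplings that are regular in total variation. It relates the MFG system to a planner's problem, namely the minimization of the average cost over feedbacks and their invariant measures. On the torus the two problems can have different values (Remark 4.4). Cardaliaguet and Rainer [9] showed, for couplings independent of $x$, that both values are limits of symmetric equilibrium payoffs when the players remember the past. We ask which value is selected by (1.1).

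A family $(w^i)_{i\le N}$ of functions on $(\mathbb T^m)^N$ is called *symmetric* if
$$w^i(x_{\sigma(1)},\dots,x_{\sigma(N)})=w^{\sigma(i)}(\mathbf x)\quad\text{for every permutation }\sigma .$$
Solutions are sought in $\mathcal W=\bigcap_{r<\infty}W^{2,r}\subset C^1$. We write $\mathcal P$ for the probability measures on $\mathbb T^m$ with the weak topology, $\langle\psi,\mu\rangle=\int\psi\,d\mu$, and $\|\cdot\|_{TV}$ for the total variation norm. The letters $C$ (large) and $\kappa$ (small) denote positive constants that may change from line to line. They never depend on $N$ or on the solution of (1.1).

In informal terms, the **main results** (Theorems 4.1 and 4.2) are as follows. *Let $m\le3$, let the assumptions of §1.1 hold, and choose any symmetric solution of (1.1) for each $N$.*

(I) *The constants $c_N$ converge to $c_\circ$.*

(II) *If $F$ does not depend on $x$ and is Lipschitz in total variation, then, up to an additive constant, $u^i-u_\circ(x_i)-\chi(\mu^N_{\mathbf x})\to0$ uniformly, for an explicit function $\chi$. Moreover the invariant measure $\pi_N$ of $\mathcal L$ satisfies $\|\pi_N-\mu_\circ^{\otimes N}\|_{TV}\to0$.*

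Symmetric solutions exist for every $N$ (Lemma 3.3), and we do not assume that they are unique. For monotone couplings that depend on $x$, we prove the convergence of the constants only.

### 1.1. Assumptions: first batch

**(A)** *Dependence on $x$.* We have $b(x,\alpha)=b_0(x)+b_1(x)\alpha$. The vector field $b_0$, the matrix field $b_1$ and the function $\ell$ are bounded and Borel.

**(B)** *Dependence on $\alpha$.* The set $A\subset\mathbb R^k$ is nonempty, compact and convex. For some $\nu_0>0$ and every $x$, the function $\alpha\mapsto\ell(x,\alpha)-\nu_0|\alpha|^2$ is continuous and convex.

**(C)** *Dependence on $\mu$.* The map $\mu\mapsto F(\cdot,\mu)$ is continuous from $\mathcal P$ to the bounded Borel functions with the supremum norm, and
$$\langle F(\cdot,\mu)-F(\cdot,\mu'),\,\mu-\mu'\rangle\ge0\qquad\forall\,\mu,\mu'\in\mathcal P.\tag{M}$$

By (A) and (B), the minimizer $a(x,p)$ is unique, Borel in $x$, and uniformly Lipschitz in $p$. We metrize $\mathcal P$ by $d(\mu,\mu')=\sum_{n\ge1}2^{-n}|\langle\psi_n,\mu-\mu'\rangle|$, for a suitable sequence of smooth functions with $|\psi_n|\le1$. Since $\mathcal P$ is compact, there is a concave modulus of continuity $\varpi$ with $\|F(\cdot,\mu)-F(\cdot,\mu')\|_\infty\le\varpi(d(\mu,\mu'))$.

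### 1.2. Related results

Lasry and Lions [17] derived the ergodic MFG system from games in which each feedback depends only on the player's own position. See also [12, 1, 3]. The players are then independent, which is not the case in (1.1). Tangpi and Zhang [20] treat open-loop ergodic equilibria under displacement monotonicity.

For closed-loop equilibria on a finite horizon, convergence was proved by Cardaliaguet, Delarue, Lasry and Lions [7] through the master equation, and by Lacker [16] through a change of measure. In the ergodic setting the master equation was solved in [8], and Cohen and Zell [10] use a finite-state version to construct approximate equilibria. Long-time and large-population limits under displacement monotonicity are studied in [11], and in [18] for linear-quadratic Nash systems.

The closest work is [9]. It considers couplings $F(\mu)$ on the torus, observes that the method of [7] does not seem to apply, and leaves the convergence of (1.1) as an open problem. Theorem 4.2 covers all the couplings of [9]. However, the actions are unbounded in [9], and we do not treat that case.

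The difficulty is that a player has a small influence on the others at each instant, but has unlimited time in which to use it. No useful a priori bound on the oscillation of $u^i$ is available. We split $u^i$ into the average over the players and a remainder. The remainder is bounded because, for $m\le3$, players come close enough, often enough, to be interchanged. The average is studied from its maximum and minimum points, where it cannot provide incentives. This last idea is familiar for strongly symmetric equilibria of repeated games; see Sannikov and Skrzypacz [19]. The averaging of Girsanov densities in the proof of Theorem 4.1 is borrowed from [16].

**Section 2** collects known facts on diffusions. **Section 3** contains the exchange property and other preliminary results. The convergence theorems are stated and proved in **Section 4**, which ends with remarks and examples.

## 2. Survey of known results

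### 2.1. Diffusions with a bounded drift

The following facts can be found in [15, 4, 6].

**Theorem 2.1.** *Let $\mathbf b$ be a bounded Borel vector field on $\mathbb T^n$, and $L=\Delta+\mathbf b\cdot\nabla$.*

**S.1** *The equation $dX=\mathbf b(X)dt+\sqrt2\,dB$ has a unique weak solution from each point. It is strong Markov, and Itô's formula holds for functions in $\mathcal W$ and in its parabolic analogue. There is a unique invariant probability measure $\pi$, and it is equivalent to Lebesgue measure.*

**S.2** *Let $g$ be bounded and Borel. For $\vartheta>0$, the equation $\vartheta u-Lu=g$ has a unique solution in $\mathcal W$. The equation $Lu+g=c$ is solvable in $\mathcal W$ if and only if $c=\langle g,\pi\rangle$. Its solution with zero mean is unique and satisfies $\|u\|_{W^{2,r}}\le C(n,r,\|\mathbf b\|_\infty)\|g\|_\infty$.*

**S.3** *If $u\in\mathcal W$ attains its maximum at $x_0$, then $\operatorname{ess\,liminf}_{x\to x_0}Lu(x)\le0$.*

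### 2.2. Gaussian bounds

Gyöngy's mimicking theorem [13] reduces the next statement to the case of a bounded Borel drift depending on $(t,Y_t)$. In that case it is Aronson's estimate [2].

**Theorem 2.2.** *Let $Y_t=y+\int_0^t\beta_s\,ds+\sqrt2B_t$ in $\mathbb R^n$, where $\beta$ is progressively measurable and $|\beta|\le K$. For $0<t\le2$, the law of $Y_t$ has a density $p_t$ with*
$$C^{-1}t^{-n/2}e^{-C|z-y|^2/t}\le p_t(z)\le Ct^{-n/2}e^{-|z-y|^2/(Ct)},\qquad C=C(n,K).$$

Let $P_t$ be the semigroup of $\Delta+b_\circ\cdot\nabla$ on $\mathbb T^m$. The lower bound above gives Doeblin's condition. Duhamel's formula gives $\|\nabla P_t\psi\|_\infty\le Ct^{-1/2}\|\psi\|_\infty$ for $t\le1$. Hence, for all $t>0$,
$$\sup_x\|P_t(x,\cdot)-\mu_\circ\|_{TV}\le Ce^{-\kappa t},\qquad \|\nabla P_t\psi\|_\infty\le Ct^{-1/2}e^{-\kappa t}\operatorname{osc}\psi .\tag{2.1}$$
We set $\mathbf P_t=P_t^{\otimes N}$, whose generator is $\mathcal L_\circ=\sum_j(\Delta_j+b_\circ(x_j)\cdot\nabla_j)$. By (2.1),
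$$\sup_{\mathbf x}\|\mathbf P_t(\mathbf x,\cdot)-\mu_\circ^{\otimes N}\|_{TV}\le CNe^{-\kappa t}.\tag{2.2}$$

## 3. Preliminary results

### 3.1. An exchange property

In this subsection $\mathcal L=\sum_j(\Delta_j+b^j\cdot\nabla_j)$, where the $b^j:(\mathbb T^m)^N\to\mathbb R^m$ are arbitrary Borel functions with $|b^j|\le K$, and $K\ge1$. We denote by $X$ the corresponding diffusion.

**Proposition 3.1.** *Let $m\le3$. There are $C_*$ and $N_*$, depending only on $K$, with the following property. If $N\ge N_*$ and $(\eta^i)$ is a symmetric family in $\mathcal W$ with $\sum_i\eta^i=0$, then*
$$\max_i\|\eta^i\|_\infty\le C_*\max_i\|\mathcal L\eta^i\|_\infty .$$

**Proof.** We may assume $m=3$, by giving each player extra driftless coordinates on which nothing depends. By homogeneity, it suffices to bound $M=\max_i\|\eta^i\|_\infty$ when $|\mathcal L\eta^i|\le1$. We may assume $M\ge1$ and, after a change of sign, $M=\max_{i,\mathbf x}\eta^i(\mathbf x)$. The symmetric family $g^i=1-\eta^i/M$ satisfies
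$$0\le g^i\le2,\qquad \frac1N\sum_ig^i=1,\qquad |\mathcal Lg^i|\le\frac1M .$$
Define
$$a_k=\min\Big\{\frac1k\sum_{i\in I}g^i(\mathbf x)\;:\;\mathbf x\in(\mathbb T^3)^N,\ |I|=k\Big\},\qquad \varepsilon=\frac4M+25KN^{-1/10}.$$
Then $a_1=0$. We shall show that small values spread from one player to most of them. Constants in this proof depend only on $K$, and $N$ is large.

*Step 1. (Nearby players have nearby values)*

In every dimension, $\|\nabla e^{s\Delta}h\|_\infty\le s^{-1/2}\|h\|_\infty$, where the gradient is measured in the Euclidean norm. We have
$$g^i=e^{t\Delta}g^i-\int_0^te^{s\Delta}\Delta g^i\,ds,\qquad |\Delta g^i|\le1+K\sqrt N\,|\nabla g^i| .$$
Therefore $\|\nabla g^i\|_\infty\le2t^{-1/2}+2t^{1/2}(1+K\sqrt N\|\nabla g^i\|_\infty)$. The choice $t^{1/2}=1/(4K\sqrt N)$ gives $\|\nabla g^i\|_\infty\le17K\sqrt N$.

By symmetry, $g^j(\mathbf x)$ is the value of $g^i$ at the configuration with $x_i$ and $x_j$ exchanged. Hence
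$$|g^i(\mathbf x)-g^j(\mathbf x)|\le25KN^{-1/10}\qquad\text{if }|x_i-x_j|\le N^{-3/5}.\tag{3.1}$$

*Step 2. (Counting encounters)*

Let $0<r\le1/4$ and $\mathcal T=\{1,1+r^2,1+2r^2,\dots\}\cap[1,2]$, so that $r^{-2}\le|\mathcal T|\le2r^{-2}$. An *encounter* of $i$ and $j$ is a time $t\in\mathcal T$ with $|X^i_t-X^j_t|\le r$. Let $n_{ij}$ be the number of these times. We claim that, for any starting point and any distinct $i,j,l$,
$$\mathbb E\,n_{ij}\ge\kappa r,\qquad \mathbb E\,n_{ij}^2\le Cr,\qquad \mathbb E\,n_{ij}n_{il}\le Cr^2 .\tag{3.2}$$

By Theorem 2.2, at a time in $[1,2]$ the joint density of any three players is bounded above and below by positive constants. Each time in $\mathcal T$ is thus an encounter of $i$ and $j$ with probability comparable to $r^3$. This proves the first bound.

For $s\le t$ in $\mathcal T$, the Markov property and the upper Gaussian bound give
$$\mathbb P\big(|X^i_t-X^l_t|\le r\mid\mathcal F_s\big)\le h_{t-s}(X^i_s-X^l_s).$$
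Here $h_0$ is the indicator of the ball of radius $r$, and $h_u$, for $u>0$, is a constant multiple of its convolution with the heat kernel of $\mathbb T^3$ at time $Cu$. In particular $\|h_u\|_{L^1}\le Cr^3$ and $\|h_u\|_\infty\le Cr^3u^{-3/2}$.

The $L^1$ bound and the bounded joint density at time $s$ show that $i$ encounters $j$ at $s$ and $l$ at $t$ with probability at most $Cr^6$. Summing over $s$ and $t$, in both orders, proves the third bound. The $L^\infty$ bound, applied to the pair $i,j$, gives the second:
$$\mathbb E\,n_{ij}^2\le C|\mathcal T|\,r^3\Big(1+\sum_{n\ge1}r^3(nr^2)^{-3/2}\Big)\le Cr .$$

*Step 3. (Spreading)*

We claim that there are $\kappa_0,C_0>0$ such that, for every $k\le3N/4$, some $k'\le N$ satisfies
$$k'\ge k+\kappa_0\min\{kN^{2/5},N\},\qquad a_{k'}\le C_0(a_k+\varepsilon).\tag{3.3}$$

Take $\mathbf x$ and $I$ that attain $a_k$, and start $X$ from $\mathbf x$. Let $J$ be the complement of $I$, so that $|J|\ge N/4$. Choose $r=\min\{N^{-3/5},1/k\}$ and put $q=Nr$. Then
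$$kr\le1,\qquad q\ge1,\qquad kq=\min\{kN^{2/5},N\}.$$
For $j\in J$ and $i\in I$, let $\xi_j=\sum_{i\in I}n_{ij}$ and $\zeta_i=\sum_{j\in J}n_{ij}$. By (3.2),
$$\mathbb E\xi_j\ge\kappa kr,\qquad \mathbb E\xi_j^2\le Ckr,\qquad \mathbb E\zeta_i^2\le Cq^2 .$$
The Cauchy–Schwarz inequality gives $\mathbb P(\xi_j\ge1)\ge\kappa kr$.

For each $i\in I$, list its encounters with members of $J$ in chronological order, breaking ties by the label of the partner. Retain the first $Q=\lceil\Lambda q\rceil$ of them. Let $J'$ be the set of those $j\in J$ that occur in some retained encounter. Since $(\zeta_i-Q)^+\le\zeta_i^2/Q$,
$$\mathbb E|J'|\ge\sum_{j\in J}\mathbb P(\xi_j\ge1)-\sum_{i\in I}\mathbb E(\zeta_i-Q)^+\ge\Big(\frac\kappa4-\frac C\Lambda\Big)kq .$$
We fix $\Lambda$ large, so that $\mathbb E|J'|\ge2\kappa_0kq$ for some $\kappa_0>0$.

Fix $i\in I$ and $n\le Q$. Let $E$ be the event that the $n$-th encounter in the list of $i$ takes place. Let $\theta$ be its time and $j$ the partner, with $\theta=2$ outside $E$. Then $\theta$ is a stopping time, and $E$ and $j$ are $\mathcal F_\theta$-measurable. We apply in turn Itô's formula on $[\theta,2]$, the bound (3.1) together with $g^i\ge0$, and Itô's formula on $[0,\theta]$:
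$$\mathbb E[1_Eg^j(X_2)]\le\mathbb E[1_Eg^j(X_\theta)]+\frac2M\le\mathbb E\,g^i(X_\theta)+25KN^{-1/10}+\frac2M\le g^i(\mathbf x)+\varepsilon .$$
Also $\mathbb E\,g^i(X_2)\le g^i(\mathbf x)+\varepsilon$. Put $I'=I\cup J'$ and $D=(\Lambda+2)(a_k+\varepsilon)/\kappa_0$. Summing over $i$ and $n$, we obtain
$$\mathbb E\sum_{l\in I'}g^l(X_2)\le(Q+1)k(a_k+\varepsilon)\le D\,\mathbb E\big[|J'|-\kappa_0kq\big].$$
For at least one outcome we therefore have
$$0\le\sum_{l\in I'}g^l(X_2)\le D\big(|J'|-\kappa_0kq\big).$$
For that outcome, $k'=|I'|\ge k+\kappa_0kq$ and $a_{k'}\le D$. This is (3.3).

*Step 4. (Conclusion)*

Iterate (3.3) from $k=1$ until $k>3N/4$. After at most two iterations $k\ge N^{3/5}$, and each further iteration adds at least $\kappa_0N$. The number of iterations is thus bounded independently of $N$, and we reach some $k>3N/4$ with $a_k\le C\varepsilon$. At a configuration that attains $a_k$,
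$$1=\frac1N\sum_ig^i\le a_k+\frac12 .$$
Hence $\varepsilon\ge1/(2C)$. For $N$ large, this bounds $M$. ∎

**Corollary 3.2.** *Let $m\le3$ and $N\ge N_*$, and assume that the family $(b^j)$ is symmetric. There is a random time $\tau$, independent of $X$, with $\mathbb E\tau^2\le C\log^2N$ and*
$$|\mathbb E_{\mathbf x}\eta^i(X_\tau)|\le N^{-2}\max_j\|\eta^j\|_\infty$$
*for all $\mathbf x$, all $i$, and every continuous symmetric family with $\sum_i\eta^i=0$.*

**Proof.** Let $\vartheta=1/(4C_*)$ and $\zeta^i=(\vartheta-\mathcal L)^{-1}\eta^i$. Since $\mathcal L$ commutes with permutations, $(\zeta^i)$ is symmetric and has zero sum. Moreover $|\mathcal L\zeta^i|=|\vartheta\zeta^i-\eta^i|\le2\|\eta^i\|_\infty$. Proposition 3.1 gives $\|\vartheta\zeta^i\|_\infty\le\frac12\max_j\|\eta^j\|_\infty$.

Now $\vartheta\zeta^i(\mathbf x)$ is the expectation of $\eta^i(X)$ at an independent exponential time of rate $\vartheta$. Iterating, we may take for $\tau$ the sum of $\lceil2\log_2N\rceil$ independent such times. ∎

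### 3.2. The two systems

**Lemma 3.3.** *Assume (A), (B) and (C). Then (1.1) has a symmetric solution for every $N\ge2$. System (1.2) has a solution, which is unique up to adding a constant to $u_\circ$.*

**Proof.** The arguments are standard [5, 17], and we recall them because the data are only measurable.

Given a symmetric family $(u^i)$ in $C^1$, define $\alpha^j$ and $\mathcal L$ as in (1.1). Solve the resulting $N$ linear equations by S.2, with zero mean. By uniqueness, the new family is symmetric and the $N$ constants coincide. The range of this map is bounded in every $W^{2,r}$, and the map is continuous in $C^1$ by compactness and uniqueness. Schauder's theorem gives a fixed point. For (1.2) we argue in the same way on $C^1\times\mathcal P$, replacing the measure by the invariant measure of the current feedback.

Let $(c_1,u_1,\mu_1)$ and $(c_2,u_2,\mu_2)$ solve (1.2), with feedbacks $\alpha_1,\alpha_2$. By (B),
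$$\Delta u_1+b(x,\alpha_2)\cdot\nabla u_1+\ell(x,\alpha_2)+F(x,\mu_1)-c_1\ge\nu_0|\alpha_1-\alpha_2|^2 .$$
Integration against $\mu_2$ turns the left side into $c_2-c_1+\langle F(\cdot,\mu_1)-F(\cdot,\mu_2),\mu_2\rangle$. Exchange the indices, add, and use (M). This gives $\alpha_1=\alpha_2$ a.e., and S.1 and S.2 give uniqueness. ∎

Given a symmetric solution of (1.1), we set
$$v^i=u^i-u_\circ(x_i),\qquad V=\frac1N\sum_iv^i,\qquad \eta^i=v^i-V,$$
$$\beta^i=b(x_i,\alpha^i)-b_\circ(x_i),\qquad \varphi_i=F(x_i,\mu^{N,i}_{\mathbf x})-F(x_i,\mu_\circ).$$
The *regret* of player $i$ with respect to the MFG solution, and the mean regret, are
$$\rho_i=b(x_i,\alpha^i)\cdot\nabla u_\circ(x_i)+\ell(x_i,\alpha^i)-H(x_i,\nabla u_\circ(x_i)),\qquad \rho=\frac1N\sum_i\rho_i .$$

**Lemma 3.4.** *Assume (A), (B), (C), $m\le3$ and $N\ge N_*$. For some $\nu>0$ depending only on the data,*
$$\nu|\beta^i|^2\le\nu_0|\alpha^i-\alpha_\circ(x_i)|^2\le\rho_i\le C,\tag{3.4}$$
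$$\rho_i+\beta^i\cdot\nabla_iv^i\le0,\qquad \rho_i\le\nu^{-1}|\nabla_iv^i|^2,\tag{3.5}$$
$$\mathcal Lv^i=c_N-c_\circ-\rho_i-\varphi_i,\qquad |\mathcal Lv^i|\le C,\qquad |\eta^i|\le C.\tag{3.6}$$

**Proof.** Strong convexity and the boundedness of the data give (3.4). Since $\alpha^i$ minimizes $b(x_i,\cdot)\cdot\nabla_iu^i+\ell(x_i,\cdot)$, comparison with $\alpha_\circ(x_i)$ gives the first part of (3.5). It follows that $\rho_i\le(\rho_i/\nu)^{1/2}|\nabla_iv^i|$, which is the second part.

By (1.2),
$$\mathcal L[u_\circ(x_i)]=c_\circ-F(x_i,\mu_\circ)-\ell(x_i,\alpha^i)+\rho_i .$$
Subtracting this from (1.1) gives the identity in (3.6). By S.2, $|c_N|\le\|\ell\|_\infty+\|F\|_\infty$. Hence $\mathcal Lv^i$ and $\mathcal L\eta^i$ are bounded, and Proposition 3.1 applies. ∎

### 3.3. Assumptions: second batch

The stronger convergence result requires one more assumption.

**(C\*)** The coupling $F=F(\mu)$ does not depend on $x$, and $|F(\mu)-F(\mu')|\le C\|\mu-\mu'\|_{TV}$.

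In this case (M) holds with equality. Write $f_N(\mathbf x)=F(\mu^N_{\mathbf x})$ and $F_N=\langle f_N,\mu_\circ^{\otimes N}\rangle$, and define
$$\Theta_N=\int_0^\infty(\mathbf P_tf_N-F_N)\,dt,\qquad \chi(\mu)=\int_0^\infty\big(F(\mu P_t)-F(\mu_\circ)\big)\,dt .$$

**Lemma 3.5.** *Assume (A), (B), (C) and (C\*). Then $\Theta_N\in\mathcal W$,*
$$\mathcal L_\circ\Theta_N+f_N=F_N,\qquad |\nabla_j\Theta_N|\le C/N,\qquad |F_N-F(\mu_\circ)|\le\varpi(N^{-1/2}),$$
*and $\sup_{\mathbf x}|\Theta_N(\mathbf x)-\chi(\mu^N_{\mathbf x})|\to0$.*

**Proof.** The regularity and the equation follow from S.2 and (2.2). By (C\*), the oscillation of $f_N$ in any one variable is at most $C/N$. This property survives the application of $P_t$ in the other variables. So (2.1) gives $|\nabla_j\mathbf P_tf_N|\le CN^{-1}t^{-1/2}e^{-\kappa t}$, which we integrate in $t$.

The empirical measure of $N$ independent points lies at expected $d$-distance at most $N^{-1/2}$ from the average of their laws. Therefore both $|F_N-F(\mu_\circ)|$ and $|\mathbf P_tf_N(\mathbf x)-F(\mu^N_{\mathbf x}P_t)|$ are at most $\varpi(N^{-1/2})$.

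Replacing the factors of $\mathbf P_t(\mathbf x,\cdot)$ by $\mu_\circ$ one at a time shows that $|\mathbf P_tf_N-F_N|\le Ce^{-\kappa t}$. The integrand of $\chi$ obeys the same bound. Hence
$$|\Theta_N(\mathbf x)-\chi(\mu^N_{\mathbf x})|\le\int_0^\infty\min\{Ce^{-\kappa t},2\varpi(N^{-1/2})\}\,dt\to0 .\qquad∎$$

## 4. Main results: the ergodic Nash system

### 4.1. Convergence of the ergodic constants

**Theorem 4.1.** *Let $m\le3$ and assume (A), (B) and (C). Then*
$$\lim_{N\to\infty}\ \sup|c_N-c_\circ|=0,$$
*where the supremum is taken over all symmetric solutions of (1.1).*

**Proof.** Put $\gamma=c_N-c_\circ$. Let $\mathbf x$ be either a maximum point or a minimum point of $V$, and start the diffusion $X$ of $\mathcal L$ from $\mathbf x$. We write $\mu_t=\mu^N_{X_t}$, and we evaluate $\rho,\varphi_i,\beta^i$ along $X$.

Fix $T\ge1$. The constants $C$ do not depend on $T$, while $C_T$ may. The symbol $o(1)$ refers to $N\to\infty$ at fixed $T$, uniformly in the solution and in $t\le T$.

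*Step 1. (The average value moves little)*

The function $V-V(\mathbf x)$ has a constant sign, and $|\mathcal LV|\le C$. Let $\theta$ be the minimum of $T$ and the first time at which $|V(X_t)-V(\mathbf x)|=N^{1/4}$. Itô's formula gives $\mathbb E|V(X_\theta)-V(\mathbf x)|\le CT$, so
$$\mathbb P(\theta<T)\le CTN^{-1/4}.\tag{4.1}$$

*Step 2. (Deviation to the mean-field feedback)*

Define
$$\omega^i_t=\exp\Big(-\frac1{\sqrt2}\int_0^t\beta^i\cdot dB^i-\frac14\int_0^t|\beta^i|^2ds\Big),\qquad \bar\omega_t=\frac1N\sum_i\omega^i_t .$$
Under $\omega^i_T\mathbb P$, the generator of $X$ is $\mathcal L-\beta^i\cdot\nabla_i$, and $X^i$ has semigroup $P_t$. Under $\omega^i_T\omega^j_T\mathbb P$ with $i\ne j$, the processes $X^i$ and $X^j$ are independent and both have this semigroup, by weak uniqueness.

Consequently, for bounded Borel $\psi$, the variables $\omega^i_t\psi(X^i_t)$ are uncorrelated and have means $P_t\psi(x_i)$. Since $\mathbb E(\omega^i_t)^2\le C_T$,
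$$\mathbb E\Big|\frac1N\sum_i\big(\omega^i_t\psi(X^i_t)-P_t\psi(x_i)\big)\Big|^2\le\frac{C_T}N\|\psi\|_\infty^2 .\tag{4.2}$$
Taking $\psi=1$ and using optional stopping, we get $\mathbb E(\bar\omega_\theta-1)^2\le C_T/N$.

By (3.5) and (3.6), $(\mathcal L-\beta^i\cdot\nabla_i)v^i\ge\gamma-\varphi_i$. Apply Itô's formula to $v^i$ on $[0,\theta]$ under $\omega^i_T\mathbb P$ and under $\mathbb P$. Subtracting and averaging over $i$, we find
$$\mathbb E\int_0^\theta\Big[\rho+\frac1N\sum_i(1-\omega^i_t)(\varphi_i-\gamma)\Big]dt\le\frac1N\sum_i\mathbb E\big[(\omega^i_\theta-1)v^i(X_\theta)\big].$$
The right side equals
$$\mathbb E\big[(\bar\omega_\theta-1)(V(X_\theta)-V(\mathbf x))\big]+\frac1N\sum_i\mathbb E\big[(\omega^i_\theta-1)\eta^i(X_\theta)\big].$$
The first term is at most $C_TN^{-1/4}$. The second is at most $2\max_i\|\eta^i\|_\infty\le C$, by (3.6).

On the left, the integrand is bounded in absolute value by $C(1+\bar\omega_t)$. By (4.1) and the Cauchy–Schwarz inequality, replacing $\theta$ by $T$ costs $o(1)$. The term containing $\gamma$ then has zero expectation. Thus
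$$\mathbb E\int_0^T\Big[\rho+\frac1N\sum_i(1-\omega^i_t)\varphi_i\Big]dt\le C+o(1).\tag{4.3}$$

*Step 3. (Use of monotonicity)*

By (C), the functions $F(\cdot,\mu)-F(\cdot,\mu_\circ)$, $\mu\in\mathcal P$, form a set $\mathcal K$ that is compact for the supremum norm. Applying (4.2) to finite nets of $\mathcal K$, and then (2.1), we obtain
$$\mathbb E\sup_{\psi\in\mathcal K}\Big|\frac1N\sum_i\omega^i_t\psi(X^i_t)-\langle\psi,\mu_\circ\rangle\Big|\le Ce^{-\kappa t}+o(1).$$
Replacing $\mu^{N,i}_{X_t}$ by $\mu_t$ changes $\varphi_i$ by at most $\varpi(2/N)$. It follows that
$$\mathbb E\,\frac1N\sum_i(1-\omega^i_t)\varphi_i\ge\mathbb E\langle F(\cdot,\mu_t)-F(\cdot,\mu_\circ),\mu_t-\mu_\circ\rangle-Ce^{-\kappa t}-o(1).$$
By (M) and (4.3),
$$\mathbb E\int_0^T\rho\,dt\le C+o(1).\tag{4.4}$$

*Step 4. (Conclusion)*

Let $\psi$ be smooth with $|\psi|\le1$. Itô's formula for $s\mapsto P_{t-s}\psi(X^i_s)$ gives
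$$\psi(X^i_t)=P_t\psi(x_i)+\int_0^t\beta^i\cdot\nabla P_{t-s}\psi(X^i_s)\,ds+M^i,$$
where $M^i$ is a stochastic integral with respect to $B^i$. By (2.1) the other three terms are bounded, so $|M^i|\le C$. The $M^i$ are orthogonal. Averaging over $i$ and using (2.1) and (3.4), we get
$$\mathbb E\,d(\mu_t,\mu_\circ)\le Ce^{-\kappa t}+CN^{-1/2}+C\int_0^t(t-s)^{-1/2}e^{-\kappa(t-s)}\,\mathbb E\sqrt{\rho(X_s)}\,ds .$$
By (4.4), the time average of the left side over $[0,T]$ is at most $CT^{-1/2}+o(1)$. The concavity of $\varpi$ then gives
$$\frac1T\,\mathbb E\int_0^T\max_i|\varphi_i|\,dt\le\varpi(CT^{-1/2})+o(1).$$
We now average the identity in (3.6) over $i$ and integrate it along $X$:
$$\Big|\gamma-\frac{\mathbb EV(X_T)-V(\mathbf x)}T\Big|\le\frac CT+\varpi(CT^{-1/2})+o(1).$$
The quotient is nonpositive if $\mathbf x$ is a maximum point, and nonnegative if $\mathbf x$ is a minimum point. Using both choices, we see that $|\gamma|$ is bounded by the right side. Let $N\to\infty$ and then $T\to\infty$. ∎

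### 4.2. Convergence of the solutions

The preceding proof follows the process from two special points, and so it does not control the invariant measure. Under (C\*) we can also show that the maximum and the minimum of the corrected average value $V-\Theta_N$ almost coincide.

**Theorem 4.2.** *Let $m\le3$ and assume (A), (B), (C) and (C\*). For each $s\in(0,\frac12)$ there are $C$ and $N_0$ such that every symmetric solution of (1.1) with $N\ge N_0$ has the following properties, where $\pi_N$ is the invariant measure of $\mathcal L$.*

(a) $|c_N-c_\circ-(F_N-F(\mu_\circ))|\le CN^{-1/2}$.

(b) *For some constant $k_N$,* $\ \max_i\|u^i-u_\circ(x_i)-\Theta_N-k_N\|_\infty\le CN^{-s}$.

(c) $\sum_{i=1}^N\int|\alpha^i(\mathbf x)-\alpha_\circ(x_i)|^2\,d\pi_N(\mathbf x)\le CN^{-s}$.

(d) $\|\pi_N-\mu_\circ^{\otimes N}\|_{TV}\le CN^{-s/2}$.

*In particular, by Lemma 3.5, $u^i-k_N-u_\circ(x_i)-\chi(\mu^N_{\mathbf x})\to0$ uniformly.*

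**Proof.** Constants may now depend on $s$, and $N$ is large. Differential inequalities hold almost everywhere. Put
$$W=V-\Theta_N,\qquad w^i=W+\eta^i,\qquad \gamma=c_N-c_\circ-(F_N-F(\mu_\circ)).$$
Since $\mathcal L=\mathcal L_\circ+\sum_j\beta^j\cdot\nabla_j$, Lemmas 3.4 and 3.5 give
$$\mathcal Lw^i=\gamma-\rho_i-R-r_i,\qquad R=\sum_j\beta^j\cdot\nabla_j\Theta_N,\qquad r_i=F(\mu^{N,i}_{\mathbf x})-F(\mu^N_{\mathbf x}).\tag{4.5}$$
Here $|R|\le C\sqrt\rho$ and $|r_i|\le C/N$. The term $R$ is the same for all players. With $\bar r=\frac1N\sum_ir_i$, we therefore have
$$|\mathcal LW-\gamma|\le C\sqrt\rho+\frac CN,\qquad \mathcal L\eta^i=\rho-\rho_i+\bar r-r_i .\tag{4.6}$$

*Step 1. (The dispersion of the values)*

Let $\lambda=6/\nu$ and
$$S=1+\sum_i(e^{\lambda\eta^i}-1)=1+\sum_i(e^{\lambda\eta^i}-1-\lambda\eta^i).$$
The $\eta^i$ are bounded, so $S-1$ is comparable to $\sum_i(\eta^i)^2$, and $1\le S\le CN$. By (3.5) and Lemma 3.5,
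$$\rho_i\le\frac\lambda2\big(|\nabla_iW|^2+|\nabla\eta^i|^2+CN^{-2}\big).$$
We insert this in
$$\mathcal LS=\lambda\sum_ie^{\lambda\eta^i}\big(\lambda|\nabla\eta^i|^2+\rho-\rho_i+\bar r-r_i\big).$$
The weights $e^{\lambda\eta^i}$ are bounded above and below by positive constants, and $\sum_i|\nabla_iW|^2=|\nabla W|^2$. Since $\sum_i(\bar r-r_i)=0$,
$$\Big|\sum_ie^{\lambda\eta^i}(\bar r-r_i)\Big|\le\frac CN\sum_i|\eta^i|\le C\sqrt{S/N}.$$
Finally, $\nabla S=\lambda\sum_i(e^{\lambda\eta^i}-1)\nabla\eta^i$, so $|\nabla S|^2\le CS\sum_i|\nabla\eta^i|^2$. Altogether, for some fixed $\kappa_1,C_1>0$,
$$\mathcal LS\ge\kappa_1\Big(\frac{|\nabla S|^2}S+N\rho\Big)-C_1|\nabla W|^2-C_1\sqrt{S/N}.\tag{4.7}$$

*Step 2. (Two auxiliary functions)*

Fix $\delta>0$ with $\delta\le\min\{\kappa_1/2,1/8\}$ and $2\delta<\frac12-s$. For a small $\varepsilon>0$ chosen below, put
$$U=\frac{\varepsilon N^{\delta-1/2}}{1-\delta}\,S^{1-\delta},\qquad \Phi_\pm=\pm W+U .$$
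Let $z=\varepsilon N^{-1/2}(N/S)^\delta$. Then
$$\nabla U=z\nabla S,\qquad \mathcal LU=z\Big(\mathcal LS-\delta\frac{|\nabla S|^2}S\Big).$$
We have $z^2S=\varepsilon^2(S/N)^{1-2\delta}\le C\varepsilon^2$, and
$$|\nabla W|^2\le2|\nabla\Phi_\pm|^2+2(z^2S)\frac{|\nabla S|^2}S .$$
Fix $\varepsilon$, independently of $N$, so that $2C_1z^2S\le\kappa_1/2$. By (4.6) and (4.7),
$$\mathcal L\Phi_\pm\ge\pm\gamma-C\sqrt\rho-\frac CN+\kappa_1zN\rho-2C_1z|\nabla\Phi_\pm|^2-C_1z\sqrt{S/N}.$$

Now use $C\sqrt\rho\le\frac12\kappa_1zN\rho+C/(zN)$. Each of the quantities $1/(zN)$, $1/N$ and $z\sqrt{S/N}$ is at most $CN^{-1/2}(S/N)^\delta$. Also $\kappa N^{-1/2}\le z\le\varepsilon N^{\delta-1/2}$. With $q=2C_1\varepsilon N^{\delta-1/2}$, we arrive at
$$\mathcal L\Phi_\pm+q|\nabla\Phi_\pm|^2\ge\pm\gamma+\kappa\sqrt N\rho-CN^{-1/2}(S/N)^\delta .\tag{4.8}$$

Let $\mathbf x_\pm$ be a maximum point of $\Phi_\pm$. Since $\nabla\Phi_\pm$ and $S$ are continuous, S.3 and (4.8) give
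$$\pm\gamma\le CN^{-1/2}\big(S(\mathbf x_\pm)/N\big)^\delta .\tag{4.9}$$
As $S\le CN$, this proves (a).

*Step 3. (The dispersion is small near the maxima)*

Let $G_\pm=\max\Phi_\pm-\Phi_\pm$, and write $G$ for either of them. The function $\Gamma=(1-e^{-qG})/q$ satisfies $0\le\Gamma\le G$. By (4.8) and (a),
$$\mathcal L\Gamma\le-\kappa\sqrt N\,e^{-qG}\rho+CN^{-1/2}.$$
Hence, for all $\mathbf x$ and $t$,
$$\mathbb E_{\mathbf x}\Gamma(X_t)+\kappa\sqrt N\,\mathbb E_{\mathbf x}\int_0^t(e^{-qG}\rho)(X_{t'})\,dt'\le G(\mathbf x)+CtN^{-1/2}.$$
Since $\rho$ is bounded, $\rho\le e^{-qG}\rho+Cq\Gamma$. It follows that
$$\mathbb E_{\mathbf x}\int_0^t\rho(X_{t'})\,dt'\le C(N^{-1/2}+qt)\big(G(\mathbf x)+tN^{-1/2}\big).$$
We average over $t=\tau$, the independent time of Corollary 3.2:
$$\mathbb E_{\mathbf x}\int_0^\tau\rho(X_t)\,dt\le CN^{\delta-1}(\log N)^2\big(1+\sqrt N\,G(\mathbf x)\big).\tag{4.10}$$

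Next, $\eta^i(\mathbf x)=\mathbb E_{\mathbf x}\eta^i(X_\tau)-\mathbb E_{\mathbf x}\int_0^\tau\mathcal L\eta^i(X_t)\,dt$. The first term is $O(N^{-2})$ by Corollary 3.2, and $\sum_i|\mathcal L\eta^i|\le2N\rho+C$ by (4.6). Since $S\le1+C\sum_i|\eta^i|$, we obtain
$$S\le CN^\delta(\log N)^2\big(1+\sqrt N\,G\big).\tag{4.11}$$
In particular $S\le C\sqrt N$ on the set $\{G\le N^{-1/4}\}$. So (4.9) improves to
$$|\gamma|\le CN^{-(1+\delta)/2}.\tag{4.12}$$

*Step 4. (Both maxima are almost attained at one point)*

By (3.4) and Young's inequality, with the constant $\kappa$ of (4.8),
$$|(\mathcal L-\mathcal L_\circ)\Phi_\pm|\le(N\rho/\nu)^{1/2}|\nabla\Phi_\pm|\le\kappa\sqrt N\rho+C\sqrt N\,|\nabla\Phi_\pm|^2 .$$
The regret term in (4.8) thus allows us to replace $\mathcal L$ by $\mathcal L_\circ$. For a large constant $\Lambda$,
$$\mathcal L_\circ\Phi_\pm+\Lambda\sqrt N\,|\nabla\Phi_\pm|^2\ge-|\gamma|-CN^{-1/2}(S/N)^\delta .$$
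By (4.12), the functions $\Psi_\pm=\exp(-\Lambda\sqrt N\,G_\pm)\in(0,1]$ satisfy
$$\mathcal L_\circ\Psi_\pm\ge-C\Psi_\pm\big(N^{-\delta/2}+(S/N)^\delta\big)\ge-CN^{-\delta/2}.$$
For the last inequality we used that $S\le C\sqrt N$ where $G_\pm\le N^{-1/4}$, while $\Psi_\pm\le\exp(-\Lambda N^{1/4})$ elsewhere.

Itô's formula for the independent dynamics and (2.2) now give
$$1=\Psi_\pm(\mathbf x_\pm)\le\mathbf P_t\Psi_\pm(\mathbf x_\pm)+CtN^{-\delta/2}\le\langle\Psi_\pm,\mu_\circ^{\otimes N}\rangle+CNe^{-\kappa t}+CtN^{-\delta/2}.$$
Take $t=(2/\kappa)\log N$. For $N$ large, $\Psi_++\Psi_-$ has mean at least $3/2$ under $\mu_\circ^{\otimes N}$. There is therefore a point $\mathbf y$ at which both functions are at least $1/2$, so that $G_\pm(\mathbf y)\le CN^{-1/2}$.

Put $\epsilon_N=N^{2\delta-1/2}(\log N)^2$. By (4.11), $U(\mathbf y)\le C\epsilon_N$. The two inequalities $\Phi_\pm\le\Phi_\pm(\mathbf y)+CN^{-1/2}$ then yield
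$$|W-W(\mathbf y)|+U\le C\epsilon_N\quad\text{everywhere}.\tag{4.13}$$
In particular $G_\pm\le C\epsilon_N$. Returning to (4.10) and (4.11), we find
$$\sup_{\mathbf x}\mathbb E_{\mathbf x}\int_0^\tau\rho(X_t)\,dt\le C\epsilon_N^2,\qquad S\le CN\epsilon_N^2 .\tag{4.14}$$
Our choice of $\delta$ ensures that $\epsilon_N\log N\le CN^{-s}$.

*Step 5. (The value functions)*

Let $w$ be $w^i$ or $-w^i$, let $\mathbf x$ be a maximum point of $w$, and put $h=1-e^{\lambda(w-w(\mathbf x))}$. By (3.6) and (4.13), $\operatorname{osc}w\le C$. Hence $h\ge\kappa(w(\mathbf x)-w)$.

By (3.5) and Lemma 3.5, $0\le\rho_i\le\lambda|\nabla w|^2+CN^{-2}$. So (4.5) gives $\mathcal Lh\le C(|\gamma|+\sqrt\rho+1/N)$. Since $h(\mathbf x)=0$, Itô's formula, (a), (4.14) and the Cauchy–Schwarz inequality imply
$$w(\mathbf x)-\mathbb E_{\mathbf x}w(X_\tau)\le C\,\mathbb E_{\mathbf x}h(X_\tau)\le C\epsilon_N\log N .$$
On the other hand, $|\mathbb E_{\mathbf x}w^i(X_\tau)-W(\mathbf y)|\le C\epsilon_N$, by (4.13) and Corollary 3.2. Using both signs, we get $|w^i-W(\mathbf y)|\le C\epsilon_N\log N$ everywhere. This is (b), with $k_N=W(\mathbf y)$.

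*Step 6. (The feedbacks and the invariant measure)*

Integrate $\mathcal L[(W-W(\mathbf y))^2]$ against $\pi_N$. Since $\mathcal LW$ is bounded,
$$\int|\nabla W|^2d\pi_N=-\int(W-W(\mathbf y))\,\mathcal LW\,d\pi_N\le C\epsilon_N .$$
Integrating (4.7) and using (4.14), we obtain $\int N\rho\,d\pi_N\le C\epsilon_N$. Together with (3.4), this proves (c).

Finally, start the diffusions of $\mathcal L$ and of $\mathcal L_\circ$ with the same initial law $\pi_N$. By Girsanov's theorem, the relative entropy of the first with respect to the second on $[0,t]$ is
$$\frac t4\int\sum_i|\beta^i|^2d\pi_N\le Ct\epsilon_N .$$
Pinsker's inequality and (2.2) give
$$\|\pi_N-\mu_\circ^{\otimes N}\|_{TV}\le C\sqrt{t\epsilon_N}+CNe^{-\kappa t}.$$
The choice $t=(2/\kappa)\log N$ proves (d). ∎

### 4.3. Some remarks and examples

**Remark 4.3.** The theorems apply to every symmetric Nash equilibrium in stationary Borel feedbacks $\alpha^i(\mathbf x)$. Given such an equilibrium, solve the linear equations in the first line of (1.1) by S.2. Suppose that $\alpha^i\ne a(x_i,\nabla_iu^i)$ on a set of positive measure. Switching to $a(x_i,\nabla_iu^i)$ would then strictly lower the cost of player $i$, because the new invariant measure is equivalent to Lebesgue measure. So $(u^i)$ is a symmetric solution of (1.1). Conversely, Itô's formula shows that a solution of (1.1) is an equilibrium, even against deviations that depend on the past.

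**Remark 4.4.** The planner's problem considered in [14] reads, in our setting,
$$\min\big\{\langle\ell(\cdot,\alpha(\cdot))+F(\cdot,q),\,q\rangle\;:\;q\in\mathcal P,\ \ \Delta q-\operatorname{div}(b(\cdot,\alpha(\cdot))q)=0\big\}.$$
Its value can be smaller than $c_\circ$. Let $A$ be the closed unit ball, $b=\alpha$, $\ell=|\alpha|^2/2$, and $F(\mu)=\langle\psi,\mu\rangle$, where $\psi=\cos(2\pi x^{(1)})-1$ depends on the first coordinate only. Then $\alpha_\circ=0$ and $c_\circ=-1$.

For small $t>0$, the feedback $-t\nabla\psi$ has invariant density proportional to $e^{-t\psi}$ and cost $-1-t/2+O(t^2)$. By Theorem 4.1, for $m\le3$ symmetric Markov equilibria retain none of this gain in the limit. This contrasts with the equilibria with memory constructed in [9].

**Remark 4.5.** The dimension is used only in Proposition 3.1. Two players can be exchanged when their distance $r$ is small compared with $N^{-1/2}$. For $m\ge3$, a given player has about $Nr^{m-2}$ encounters at this distance. The proof needs this number to be large, which requires $m<4$. We leave open the cases of $m\ge4$, of unbounded actions or state space, and of non-symmetric solutions. We also leave open the convergence of $\pi_N$ and $u^i$ without (C\*).

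**Examples.**

1. Assumption (C) holds for $F(x,\mu)=k*\mu(x)$ when $k$ is continuous and its Fourier coefficients have nonnegative real parts. Any continuous function of $\mu$ alone may be added.

2. Assumptions (C) and (C\*) hold for $F(\mu)=G(\langle\phi_1,\mu\rangle,\dots,\langle\phi_n,\mu\rangle)$, with $G$ Lipschitz and the $\phi_l$ continuous. They also hold for every $F(\mu)$ that is Lipschitz for the $1$-Wasserstein distance, and hence for the couplings of [9]. No convexity or smallness of $F$ is needed.
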